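# A Law of the Iterated Logarithm for the Gibbs Measures of the Dilute Hopfield Model

Claude

*Autonomous unpublished manuscript*

We consider the Hopfield model with $m(N)$ patterns on a random graph with $N$ vertices and link probability $p(N)$, at any positive temperature and in a fixed positive field along one pattern. Graphs of different sizes are coupled as in the work of Bovier and Gayrard. We assume that $p$ is nonincreasing, that $m$ and $pN$ are nondecreasing, and that $m/pN\to0$. These conditions determine the free energy, but we show that they do not make the Gibbs measures converge almost surely. Suppose that $m\ln\ln N/pN\to\lambda$. Then, almost surely: (1) If $\lambda=0$, the Gibbs measures converge. (2) If $0<\lambda<\infty$, their limit points form an explicit infinite-dimensional set of product measures, parametrized by a Hilbert ball when $m\to\infty$. (3) If $\lambda=\infty$ and $m\ge3$, the limit points are exactly the product measures. The fully connected model is included.

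**KEY WORDS:** Hopfield model; random graphs; chaotic size dependence; law of the iterated logarithm; cavity method.

## 1. INTRODUCTION

In a field $h$ along the first pattern, the dilute Hopfield model has the Hamiltonian

$$H_N(\sigma)=-\frac1{2pN}\sum_{i\ne j}\varepsilon_{ij}\sum_{\mu=1}^m\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j-h\sum_i\xi_i^1\sigma_i,\qquad\sigma\in\{-1,1\}^N\tag{1.1}$$

The $\xi_i^\mu$ are independent symmetric signs, and the $\varepsilon_{ij}$ are independent Bernoulli variables of mean $p$. The factor $1/2$ places the critical temperature at one.

Bovier and Gayrard [3] proved that at $h=0$ the free energy converges almost surely to that of the Curie–Weiss model when $m/pN\to0$. If also $m<\ln N/\ln2$, they proved that the laws of the overlaps, in a small field, converge almost surely to Dirac measures. In this sense each pattern carries a Gibbs state at low temperature, and the state is unique at high temperature. With Picco [6] they removed the logarithmic restriction on $m$.

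We ask how far this can be strengthened. Does the Gibbs measure itself, as a law of the spins, converge almost surely under the same conditions?

Newman and Stein [17] pointed out that Gibbs measures of disordered systems may depend chaotically on the volume. In the fully connected Hopfield model two instances are classical. In zero field, the weights of the different patterns fluctuate (Külske [14]); a fixed field removes this effect. When $m/N$ tends to a small positive constant, Bovier and Gayrard [4, 5] showed that in the replica symmetric regime the marginals converge in law but not almost surely, even after one pattern is selected. Their work is closely related to that of Talagrand [20]. Asymptotic independence of growing numbers of spins, at high and critical temperature, was recently studied by Löwe [15]. We know of no result, even for $p=1$, that locates the point where almost sure convergence in a fixed field breaks down.

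We show that it breaks down inside the regime $m/pN\to0$, at $m\asymp pN/\ln\ln N$, and we describe the limit points there.

An almost sure statement requires a coupling of all sizes, and we use that of ref. 3. There is one infinite array of patterns, and an independent array $(W_{ij})_{i,j\in\mathbb N}$ of i.i.d. uniform variables on $[0,1]$. We set

$$\varepsilon_{ij}(N)=\mathbb 1_{\{W_{ij}\le p(N)\}},\qquad\bar\varepsilon_{ij}=\tfrac12(\varepsilon_{ij}+\varepsilon_{ji}),\qquad d=pN,\qquad\alpha=m/d$$

Our standing hypothesis is:

**(H)** The numbers $\beta,h\in(0,\infty)$ are fixed. For large $N$, $p$ is nonincreasing, and $d$ and $m\ge1$ are nondecreasing. Moreover $\alpha\to0$.

Let $\mathcal G_N\propto e^{-\beta H_N}$ be the Gibbs measure, extended to $\{-1,1\}^{\mathbb N}$ by independent symmetric spins. As in ref. 4, let $\mathcal C$ be the random set of its weak limit points. Let $a$ be the positive solution of $a=\tanh\beta(a+h)$, and put $\chi=\beta(1-a^2)$. Then $\chi<1$ (Lemma 2.1). For $u\in\mathbb R^{\mathbb N}$, let $\pi_u$ be the product measure with

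$$\pi_u(\sigma_i)=\xi_i^1\tanh\beta(a+h+u_i)$$

**Theorem 1.** Assume (H). Then $\mathcal G_N\to\pi_0$ in probability. Moreover:

(i) If $\alpha\ln\ln N\to0$, then $\mathcal G_N\to\pi_0$ almost surely.

(ii) If $\liminf\alpha\ln\ln N>0$, then almost surely $\mathcal G_N$ does not converge.

To describe $\mathcal C$, let $m_\infty$ and $p_\infty$ be the limits of $m$ and $p$. If $m_\infty=\infty$, put

$$\Lambda(t)=\tfrac12\varsigma^2t^2,\qquad\varsigma^2=a^2\left(\frac{1-p_\infty}2+\frac{p_\infty}{(1-\chi)^2}\right)\tag{1.2}$$

If $m_\infty<\infty$, let $S$ be one plus a sum of $m_\infty-1$ independent symmetric signs, and put

$$\Lambda(t)=2m_\infty\,\mathbb E\left[\exp\left(\frac{taS}{2m_\infty}\right)-1-\frac{taS}{2m_\infty}\right]\tag{1.3}$$

In both cases let $I(u)=\sup_t\{tu-\Lambda(t)\}$.

**Theorem 2.** Assume (H) and $\alpha\ln\ln N\to\lambda$.

(i) If $0<\lambda<\infty$, then almost surely

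$$\mathcal C=\Big\{\pi_u:\ \sum_{i=1}^\infty I(u_i)\le\lambda\Big\}$$

For $m_\infty=\infty$ the condition reads $\sum_iu_i^2\le2\lambda\varsigma^2$.

(ii) If $\lambda=\infty$ and $m_\infty\ge3$, then almost surely $\mathcal C$ is the set of all product measures on $\{-1,1\}^{\mathbb N}$.

**Remark.** Take $m=3$ and $pN=(\ln\ln N)^{1/2}$, or $m=\lfloor\ln N\rfloor$ and $pN=\ln N\,(\ln\ln N)^{1/2}$. Both examples lie in the regime of Theorem 2 of ref. 3, so their overlaps converge almost surely. Yet every product measure is a limit point of $\mathcal G_N$, including the Dirac measure at any configuration. This holds for each $\beta,h>0$, so neither raising the temperature nor letting $h\downarrow0$ afterwards restores uniqueness.

Both theorems follow from an approximation of the magnetizations $x_i(N)=\xi_i^1\mathcal G_N(\sigma_i)$. Put $S_{ij}=\xi_i^1\xi_j^1\sum_{\mu\le m}\xi_i^\mu\xi_j^\mu$ and

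$$g_i(N)=\sum_{j\le N,\ j\ne i}X_{ij},\qquad X_{ij}=\frac ad(\bar\varepsilon_{ij}-p)S_{ij}+\frac a{1-\chi}\,\frac{S_{ij}-1}N\tag{1.4}$$

Write $\hat\alpha=\max(\alpha,1/\ln\ln N)$.

**Theorem 3.** Assume (H).

(i) Almost surely, every element of $\mathcal C$ is a product measure.

(ii) For every $i$, all $\eta,K>0$, and large $N$,

$$\mathbb P\big(|x_i(N)-\tanh\beta(a+h+g_i(N))|>\eta\big)\le e^{-K/\hat\alpha}$$

(iii) Suppose that $\alpha\ln\ln N\to\lambda<\infty$, and let $0<\gamma<1$. There is a deterministic map $N\mapsto N^*$ which sends each block $[2^\ell,2^{\ell+1})$ to $O(\ell^\gamma)$ of its points, such that $x_i(N)-x_i(N^*)\to0$ almost surely for every $i$.

**Remark.** The variance $\alpha\varsigma^2$ is the small-load form of the noise predicted by the replica method [1, 18]. For $m=1$, $g_i$ is a centered and normalized degree, whose iterated logarithm behavior goes back to Kiefer [12]. The ball in Theorem 2 is the analog of Strassen's [19]. The main work lies in part (iii), which replaces a union bound over all $N$ and so turns $\ln N$ into $\ln\ln N$. It requires stability of the Gibbs measure as sites and patterns are added and links are deleted, although $\sum_j|J_{ij}|$ is of order $\sqrt m$ for the couplings $J_{ij}$ and the degree may diverge arbitrarily slowly.

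Theorem 3 is proved in Section 2, with one lemma deferred to the Appendix. Sections 3 and 4 contain the proofs of Theorems 1 and 2.

## 2. A UNIFORM APPROXIMATION OF THE MAGNETIZATIONS

We assume (H) and take $N$ large. Constants $C,c>0$ and terms $o(1)$ are uniform in the measures and vectors considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-K})$ for every $K$. Classical inequalities quoted by name can be found in ref. 2.

We use two tail bounds repeatedly. A martingale $Z$ started at zero, with increments bounded by $b$ and predictable variation $\langle Z\rangle$, satisfies [10]

$$\mathbb P(|Z|\ge t,\ \langle Z\rangle\le v)\le2(ev/bt)^{t/b}\tag{2.1}$$

A sum $Z$ of independent variables with values in $[0,b]$ satisfies Chernoff's bound

$$\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^{t/b}\tag{2.2}$$

Multiplying $\sigma_i$ and all $\xi_i^\mu$ by $\xi_i^1$, we may assume that $\xi_i^1=1$. Write $\xi_i=(\xi_i^\mu)_{\mu\le m}$, so that $S_{ij}=(\xi_i,\xi_j)$. For $i\neq j$ put

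$$J_{ij}=\bar\varepsilon_{ij}S_{ij}/d,\qquad\bar J_{ij}=S_{ij}/N,\qquad\tilde J_{ij}=J_{ij}-\bar J_{ij},\qquad w_{ij}=S_{ij}^2/m$$

With $E_\varepsilon$ denoting expectation over links,

$$|J_{ij}|,|\tilde J_{ij}|\le\alpha,\qquad E_\varepsilon J_{ij}^2\le\alpha w_{ij}/N,\qquad\mathbb Ew_{ij}=1,\qquad\mathbb Ee^{w_{ij}/4}\le\sqrt2\tag{2.3}$$

For fixed $i$ the $w_{ij}$ are i.i.d., with $\mathbb Ew_{ij}^2\le3$. By Rosenthal's inequality, w.o.p.,

$$\sum_{j\ne i}w_{ij}^2\le4N\quad\text{and hence}\quad\sum_{j\ne i}w_{ij}\le2N,\qquad\text{for all }i\le N\tag{2.4}$$

A *system* of size $N$ is the model restricted to $V=\{1,\dots,N\}$ minus a fixed finite set, with unchanged couplings. For $y\in\mathbb R^V$, let $|y|$ be the Euclidean norm and put

$$\|y\|^2=\frac{|y|^2}N,\qquad M(y)=\frac1N\sum_{j\in V}y_j\xi_j,\qquad A=\frac1N\sum_{j\in V}\xi_j\xi_j^T,\qquad\mathbf a=(a,0,\dots,0)$$

Then $|M(y)|^2\le\|A\|\,\|y\|^2$, where matrices carry the operator norm.

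For a probability $\nu$ on $\{-1,1\}^V$, let $x(\nu)$ be its mean and put $r(\nu)=(1+\|\mathrm{Cov}_\nu\|)/N$. For any probability density $\varrho$, the Cauchy–Schwarz inequality gives

$$\|x(\varrho\nu)-x(\nu)\|^2\le r(\nu)\,\nu(\varrho^2)\tag{2.5}$$

We begin with a quantitative form of the localization results of refs. 3 and 6.

**Lemma 2.1.** We have $\chi<1$. There are numbers $1/N\le\delta_N\to0$ such that, w.o.p., a system and its Gibbs measure $\mathcal G$ satisfy

$$\|A-1\|\le C\sqrt{m/N}+N^{-1/4}\le\delta_N$$

$$\mathcal G(|M(\sigma)-\mathbf a|>\delta_N)\le N^{-2},\qquad\|x(\mathcal G)-a\mathbf 1\|\le\delta_N$$

**Proof.** The first bound is the standard estimate for the sample covariance of isotropic sub-Gaussian vectors (ref. 21, Theorem 4.6.1). The $\xi_j$ can be centered by random signs without changing $A$.

By (2.3), $E_\varepsilon\exp(\pm\tilde J_{ij}/\sqrt\alpha)\le\exp(w_{ij}/N)$. On (2.4), each $\sigma$ therefore has $|\sum_{i<j}\tilde J_{ij}\sigma_i\sigma_j|\le2\sqrt\alpha N$ except with probability $2e^{-N}$. So w.o.p. this holds for all $\sigma$, which is the uniform bound of ref. 3. Since $\pi_0\propto\exp(\beta(a+h)\sum_j\sigma_j)$, completing the square gives

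$$\frac{d\mathcal G}{d\pi_0}\le\exp\Big(\frac{\beta N}2|M(\sigma)-\mathbf a|^2+o(N)\Big)\tag{2.6}$$

Put $\kappa=a/(\beta(a+h))<1/\beta$. As $u^{-1}\tanh u$ decreases in $|u|$, the function $\ln\cosh u-\kappa u^2/2$ is maximal at $u=\beta(a+h)$. This is the Kearns–Saul inequality [11]

$$\pi_0(e^{s(\sigma_j-a)})\le e^{\kappa s^2/2}$$

It implies $1-a^2\le\kappa$, so $\chi<1$.

Fix $\beta<\beta'<1/\kappa$. Gaussian linearization, as in Koch [13], yields

$$\pi_0\Big(\exp\frac{\beta'N}2|M(\sigma-a\mathbf 1)|^2\Big)\le\det(1-\beta'\kappa A)^{-1/2}=e^{o(N)}$$

Also $|M(a\mathbf 1)-\mathbf a|\le\|A-1\|$. With (2.6), the $\mathcal G$-mean of $\exp(\frac12(\beta'-\beta)N|M(\sigma)-\mathbf a|^2)$ is at most $e^{o(N)}$. This proves the second bound.

By (2.6) again, the entropy of $\mathcal G$ relative to $\pi_0$ is $o(N)$. It dominates the sum of the one-site relative entropies, and Pinsker's inequality gives the third bound. ∎

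Call $\nu$ *localized* if $\nu(|M(\sigma)-\mathbf a|)\le4\delta_N$.

The next three lemmas concern the addition of a site $i\notin V$. We condition on all the disorder not attached to $i$, and assume $\|A-1\|\le\delta_N$. The symbols $P$, $E$ and $\|\cdot\|_q$ refer to $\xi_i$ and the pairs $(W_{ij},W_{ji})$, and $E_\varepsilon$ refers to these pairs alone. We write $J=(J_j)_{j\in V}$ for $(J_{ij})_{j\in V}$, and likewise $S_j,w_j$.

For fixed $q$ and $y\in[-q,q]^V$,

$$Ee^{J\cdot y+q|J|^2}\le C,\qquad\big\||J|^2\big\|_q\le C\alpha,\qquad\|J\cdot y-a\|_q\le C\big(\sqrt\alpha+|M(y)-\mathbf a|\big)\tag{2.7}$$

To see this, write $J\cdot y=\tilde J\cdot y+(\xi_i,M(y))$. The last term is handled by the Hoeffding and Khintchine inequalities. Given $\xi_i$, the $J_j$ are independent, so (2.3) gives $E_\varepsilon e^{\tilde J\cdot y+q|J|^2}\le\exp(C\alpha N^{-1}\sum_jw_j)$. This has bounded moments by Jensen's inequality. The remaining bounds follow from Rosenthal's inequality and (2.3).

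Define

$$\Psi(\nu,J)=\frac12\ln\frac{\nu(e^{\beta J\cdot\sigma})}{\nu(e^{-\beta J\cdot\sigma})},\qquad\varphi(x,t)=\operatorname{artanh}(x\tanh\beta t),\qquad B(x,J)=\sum_j\varphi(x_j,J_j)$$

If the other spins have law $\nu$ before $i$ is added, the magnetization of $i$ afterwards is exactly $\tanh(\beta h+\Psi(\nu,J))$. For a product measure, $\Psi=B$. On $[-1,1]^2$ we have

$$|\varphi|\le\beta|t|,\qquad|\partial_x\varphi-\beta t|\le Ct^2,\qquad|\partial_t\varphi-\beta x|\le C|t|\tag{2.8}$$

In particular $|B(x,J)-\beta J\cdot x|\le C|J|^2$.

**Lemma 2.2.** (a) For every $\nu$, $E|\Psi(\nu,J)-B(x(\nu),J)|\le Cr(\nu)^{1/4}$.

(b) Fix $c,\eta>0$. Uniformly over localized $\nu$ with $r(\nu)\le N^{-c}$, w.o.p. $|\Psi(\nu,J)-B(x(\nu),J)|\le\eta$.

The proof is given in the Appendix.

We now compare two sizes $n\le N\le N'\le2n$. Primes refer to size $N'$, for which we also assume $\|A'-1\|\le\delta_{N'}$. Vectors of size $N$, including $J$, are extended by zero, and $\|\cdot\|$ is normalized with $N'$. For $x\in[-1,1]^V$ and $x'\in[-1,1]^{V'}$, put

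$$\rho=\frac{N'-N}n+\frac{m'-m}{d(n)},\qquad\omega(x)=\sum_{m<\mu\le m'}\Big(\frac1N\sum_j\xi_j^\mu x_j\Big)^2$$

$$\theta=\rho+\omega(x)+\|x-x'\|^2$$

If $x$ is independent of the patterns $\mu>m$, Khintchine's inequality gives

$$\mathbb E\,\omega(x)^q\le C\rho^q\tag{2.9}$$

**Lemma 2.3.** Let $Y_j=\varphi(x_j,J_j)-\varphi(x_j',J_j')$ and $\tilde Y_j=Y_j-E_\varepsilon Y_j$.

(a) $E|\sum_jY_j|\le C\sqrt\theta$.

(b) Let $K\in\mathbb N$ and $t>0$. Let $L$ be a set determined by the patterns such that, whatever the links, $|Y_j|\le t/2K$ for $j\notin L$. Then

$$P\Big(\Big|\sum_jY_j-\sum_{j\in L}\tilde Y_j\Big|>2t\Big)\le C_K(\theta/t^2)^K$$

**Proof.** By (H), both $1-p'/p$ and $1-d/d'$ lie in $[0,\rho]$. For $j\le N$,

$$J_j-J_j'=(\bar\varepsilon_j-\bar\varepsilon_j')\frac{S_j}d+\bar\varepsilon_j'S_j\Big(\frac1d-\frac1{d'}\Big)+\bar\varepsilon_j'\frac{S_j-S_j'}{d'}$$

The coupling gives $\bar\varepsilon_j\ge\bar\varepsilon_j'$, so

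$$E_\varepsilon(J_j-J_j')^2\le\frac C{Nd}\big(\rho S_j^2+(S_j-S_j')^2\big)$$

For $j>N$ we use (2.3). Put $Z_j=|J_j-J_j'|+|J_j'|\,|x_j-x_j'|$ and $\mathcal V=\sum_jE_\varepsilon Z_j^2$. Minkowski's inequality gives $\|\mathcal V\|_q\le C\theta$. By (2.8),

$$|Y_j|\le CZ_j,\qquad|Y_j-\beta(x_jJ_j-x_j'J_j')|\le C(|J_j|+|J_j'|)Z_j$$

Hence $\sum_jE_\varepsilon Y_j^2\le C\mathcal V$. Moreover, $\sum_jE_\varepsilon Y_j$ differs from $\beta(\xi_i',M(x)-M'(x'))$ by at most $C(\mathcal V\,E_\varepsilon(|J|^2+|J'|^2))^{1/2}$. Since $|M(x)-M'(x')|^2\le C\theta$, we get

$$\Big\|\sum_jE_\varepsilon Y_j\Big\|_q\le C\sqrt\theta$$

These bounds prove (a). For (b), apply Markov's inequality of order $2K$ to $\sum_jE_\varepsilon Y_j$, and (2.1) with $b=t/K$ to $\sum_{j\notin L}\tilde Y_j$, conditionally on the patterns. ∎

For a single size we need a sharp constant, in the presence of a weight. Call a positive random variable $\Gamma$ *mild* if $\|\Gamma-1\|_q=o(1)$ for every $q$, and if changing one pair $(W_{ij},W_{ji})$ changes $\Gamma$ by at most a bounded factor. Averages and products of boundedly many uniformly mild variables are mild, and so are arbitrary mixtures of them.

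**Lemma 2.4.** If $\Gamma$ is mild and $x,x'\in[-1,1]^V$, then

$$E\big[\Gamma\,(B(x,J)-B(x',J))^2\big]\le(\beta^2+o(1))\|x-x'\|^2$$

**Proof.** Use the previous notation with $N=N'$, and put $y=x-x'$. By (2.3) and (2.8),

$$Z\equiv\sum_jE_\varepsilon Y_j=\beta(\xi_i,M(y))+O\Big(\frac\alpha N\sum_jw_j|y_j|\Big)$$

Thus $\|Z\|_2\le(\beta+o(1))\|y\|$ and $\|Z\|_4\le C\|y\|$. It follows that $E\Gamma Z^2\le(\beta^2+o(1))\|y\|^2$.

It remains to show that $E\Gamma(\sum_j\tilde Y_j)^2\le C\alpha\|y\|^2$. The variable $v=\sum_jE_\varepsilon\tilde Y_j^2$ satisfies $\|v\|_2\le C\alpha\|y\|^2$. By conditional independence, $\|\sum_{j\ne l}\tilde Y_j\tilde Y_l\|_2\le\sqrt2\|v\|_2$, which handles the off-diagonal terms. For the diagonal, $\Gamma$ is at most $C$ times its average over the $j$th pair. Hence $\sum_jE\Gamma\tilde Y_j^2\le CE\Gamma v\le C\alpha\|y\|^2$. ∎

We can now prove stability. The argument is a cavity contraction in the spirit of ref. 20, applied to measures in which a few spins are pinned. Pinning is due to Montanari [16], and it was combined with the cavity method in ref. 8.

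**Proposition 2.5.** There is $c>0$ with the following property. Let $\mathcal G,\mathcal G'$ be the Gibbs measures of systems of sizes $n\le N\le N'\le2n$, with the same sites removed. Form $\theta$ from $x(\mathcal G)$ and $x(\mathcal G')$. Then, for every $k\in\mathbb N$,

$$\mathbb E\theta^k\le C_k(\rho+1/n)^{ck}$$

Moreover, w.o.p. $r(\mathcal G)\le N^{-c}$.

**Proof.** *Step 1: pinning.* Choose $s$ uniformly in $[0,N^{-1/2}]$, and put each site in a set $U$ independently with probability $s$. Sample $\tau$ from $\mathcal G$, and let $\nu=\mathcal G(\cdot\mid\sigma_U=\tau_U)$. Construct $\nu'$ from $\mathcal G'$ independently. Write $\mathsf E$ for the average over these choices.

Revealing $\sigma_l$ lowers the expected conditional variance of $\sigma_j$ by at least $\mathrm{Cov}_\nu(\sigma_j,\sigma_l)^2$. Therefore

$$-\frac d{ds}\mathsf E[\operatorname{tr}\mathrm{Cov}_\nu\mid s]\ge\mathsf E[\operatorname{tr}\mathrm{Cov}_\nu^2\mid s]$$

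Integrating gives $\mathsf E\operatorname{tr}\mathrm{Cov}_\nu^2\le N^{3/2}$, so

$$\mathsf E\,r(\nu)\le2N^{-1/4}\tag{2.10}$$

Put $\Theta_j=\mathsf E(x_j(\nu)-x_j(\nu'))^2$ and $\Theta=\frac1{N'}\sum_j\Theta_j$. We claim that, for $k\ge2$,

$$\mathbb E\Theta^k\le C_k(\rho+1/n)^{(k-1)/64}\tag{2.11}$$

This implies the proposition. Indeed, $\|x(\mathcal G)-x(\mathcal G')\|^2\le\Theta$ by Jensen's inequality, and (2.9) applies to $x(\mathcal G)$. For $N=N'$, the total covariance formula gives $r(\mathcal G)\le\mathsf Er(\nu)+\Theta/2$.

Fix $i\in V$. The disorder is exchangeable over $V$, and at most $\rho n$ sites lie in $V'\setminus V$. Hence

$$\mathbb E\Theta^k\le\mathbb E[\Theta_i\Theta^{k-1}]+\rho\,\mathbb E\Theta^{k-1}\tag{2.12}$$

*Step 2: removing $i$.* Mark the objects of the two systems without $i$ by a minus sign, and write $x=x(\nu^-)$, $x'=x(\nu'^-)$. Condition on their disorder. We may assume the conclusions of Lemma 2.1 for both, since $\Theta\le4$ and the complementary event is negligible. Put

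$$\zeta=\big(1/n+\rho+\mathsf E^-\omega(x)\big)^{1/64}\le C$$

Forbidding $i$ to be pinned changes $\Theta$ and $\Theta_i$ by $O(n^{-1/2})$. Let $\varrho(\sigma)=\cosh\beta(J\cdot\sigma+h)\ge1$. When $i$ is not pinned, the marginal of $\nu$ off $i$ is proportional to $\varrho\nu^-$. The law of the pinned values has density

$$D=\nu^-(\varrho)/\mathcal G^-(\varrho)$$

with respect to their law without $i$. Thus $\mathsf E[\,\cdot\,]$ becomes $\mathsf E^-[DD'\,\cdot\,]$.

By (2.7), $D$ and $D'$ have bounded moments. By Lemma 2.1 and Markov's inequality, $\nu^-$ and $\nu'^-$ are localized except with $\mathsf E^-$-probability $2/n$. The exceptional pinnings contribute $O(1/n)$ to $\Theta$ and $\Theta_i$ in every $L^q$. We put this into the error terms, and give these pinnings weight one in the main terms below.

For localized pinnings, (2.7) shows that $\nu^-(\varrho)$ and $\mathcal G^-(\varrho)$ tend to $\cosh\beta(a+h)$ in every $L^q$. Changing one pair changes $\ln\varrho$ by at most $\beta\alpha$. So $D$ is mild, and likewise $D'$.

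By (2.5),

$$\big|\|x(\nu)-x(\nu')\|^2-\|x-x'\|^2\big|\le C\Big(\sqrt{r(\nu^-)\nu^-(\varrho^2)}+\sqrt{r(\nu'^-)\nu'^-(\varrho'^2)}+\frac1n\Big)$$

Averaging, and using (2.7) and (2.10), we obtain

$$\Theta=\Gamma\Theta^-+R,\qquad\|R\|_q\le Cn^{-1/8}\le C\zeta\tag{2.13}$$

Here $\Gamma$ is the mixture of the $DD'$ with weights $\|x-x'\|^2/\Theta^-$, or $\Gamma=1$ if $\Theta^-=0$. It is mild.

Next put $B=B(x,J)$, $B'=B(x',J')$, and

$$T=\int_0^1\cosh^{-2}\big(\beta h+sB+(1-s)B'\big)\,ds\le1$$

For localized pinnings, $B$ and $B'$ tend to $\beta a$ in every $L^q$. Since $\ln\cosh$ is Lipschitz, $T/(1-a^2)$ is mild. We have $|x_i(\nu)-x_i(\nu')|\le T|Y|+\mathcal E$, where

$$Y=B(x,J')-B',\qquad\mathcal E=|\Psi(\nu^-,J)-B|+|\Psi(\nu'^-,J')-B'|+|B-B(x,J')|$$

As the left side is at most 2, its square is at most $T^2Y^2+4\min(1,\mathcal E)$. Lemmas 2.2(a) and 2.3(a) give

$$\|\min(1,\mathcal E)\|_4^4\le E\mathcal E\le C\big(r(\nu^-)^{1/4}+r(\nu'^-)^{1/4}+(\rho+\omega(x))^{1/2}\big)$$

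With the Hölder and Jensen inequalities and (2.10), this yields

$$\Theta_i\le(1-a^2)^2\,\mathsf E^-[\Gamma_1Y^2]+R_1,\qquad\|R_1\|_2\le C\zeta\tag{2.14}$$

where $\Gamma_1=DD'T^2/(1-a^2)^2$ is mild.

*Step 3: contraction.* Fix a small $\eta>0$. By (2.13),

$$\Theta^{k-1}\le(1+\eta)(\Gamma\Theta^-)^{k-1}+C|R|^{k-1}$$

Multiply by $\Theta_i$. In the second term use $\Theta_i\le4$. In the first use (2.14), and then Lemma 2.4 at size $N'$ with the weight $\Gamma^{k-1}\Gamma_1$. This gives

$$\begin{aligned}E[\Theta_i\Theta^{k-1}]&\le(1+\eta)(\Theta^-)^{k-1}\big((\chi^2+o(1))\Theta^-+C\zeta\big)+C\zeta^{k-1}\\&\le(\chi^2+2\eta)(\Theta^-)^k+C\zeta^{k-1}\end{aligned}$$

by Young's inequality. Since $E\Gamma^k\to1$, (2.13) also gives

$$(\Theta^-)^k\le(1+\eta)E\Theta^k+C\zeta^k$$

Insert these bounds in (2.12), and use $\rho\Theta^{k-1}\le\eta\Theta^k+C\rho^k$. As $\chi<1$, for small $\eta$ the terms $\mathbb E\Theta^k$ can be absorbed on the left. We get $\mathbb E\Theta^k\le C\,\mathbb E\zeta^{k-1}$, and (2.9) gives (2.11). ∎

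The next lemma identifies the mean overlaps to order $\sqrt{\hat\alpha}$. Let $\mathbf v\in\mathbb R^m$ have coordinates $v^1=0$ and $v^\mu=N^{-1}\sum_{j\in V}\xi_j^\mu$ for $\mu\ge2$. Then $|\mathbf v|\le\|A-1\|$. For a system with $x=x(\mathcal G)$, put

$$\Delta=M(x)-\mathbf a-\frac a{1-\chi}\mathbf v$$

Restrict the sums in (1.4) to $V$. If a minus sign refers to the system without $i$, the definitions give the identity

$$J\cdot x^--a-g_i=\tilde J\cdot(x^--a\mathbf 1)+(\xi_i,\Delta^-)\tag{2.15}$$

**Lemma 2.6.** For every $\eta>0$, $\mathbb P(|\Delta|^2>4\eta\hat\alpha)\le N^{-c}$ for large $N$.

**Proof.** Put $z=x-a\mathbf 1-\chi g$. We first show that

$$|M(z)-\Delta|\le C\hat\alpha\quad\text{with probability at least }1-CN^{-1/2}\tag{2.16}$$

Given the patterns, $M(\tilde J\mathbf 1)=N^{-1}\sum_{j<l}\tilde J_{jl}(\xi_j+\xi_l)$ is a sum of independent centered vectors of squared length at most $C/N$. On (2.4) and $\|A\|\le2$, its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma\le4\alpha^2$ and $\|\Sigma\|\le C/N$. Its squared length has variance at most $(C/N+2\|\Sigma\|)\operatorname{tr}\Sigma\le C/N$. By Chebyshev's inequality, $|M(\tilde J\mathbf 1)|\le C\hat\alpha$ with the required probability. Now

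$$M(g)=aM(\tilde J\mathbf 1)+\frac a{1-\chi}\Big(A\mathbf v-\frac{m-1}NM(\mathbf 1)\Big)$$

Also $|A\mathbf v-\mathbf v|\le C\hat\alpha$ and $aM(\mathbf 1)=\mathbf a+a\mathbf v+O(1/N)$. This proves (2.16).

Next remove a site $i$, and assume the w.o.p. conclusions of Lemma 2.1 and Proposition 2.5 for the remaining system. Then $|\Delta^-|=o(1)$. With $T=J\cdot x^--a$, Taylor's formula gives

$$|x_i-a-\chi T|\le C\big(T^2+|J|^2+\min(1,|\Psi(\mathcal G^-,J)-B(x^-,J)|)\big)$$

By (2.7) and Lemma 2.2(a), the right side has $L^2$ norm at most $C(|\Delta^-|^2+\hat\alpha)$. By (2.15), $\|T-g_i\|_2\le\sqrt\alpha\,\delta_N+|\Delta^-|$. Hence

$$\|z_i\|_2\le(\chi+o(1))|\Delta^-|+o(\sqrt{\hat\alpha})\tag{2.17}$$

Moreover $\|z_i\|_4\le C$, and (2.5) gives $E|\Delta-\Delta^-|^2\le N^{-c}$.

Let $\psi(\Delta)=\min\big(1,(|\Delta|-\sqrt{\eta\hat\alpha})_+\big)$. We use (2.16) and exchangeability, replace $\Delta$ by $\Delta^-$, apply (2.17), and return to $\Delta$:

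$$\begin{aligned}\mathbb E[|\Delta|^2\psi(\Delta)]&\le(1+o(1))\,\mathbb E[z_i^2\psi(\Delta)]+N^{-c}\\&\le(1+o(1))\,\mathbb E[z_i^2\psi(\Delta^-)]+N^{-c}\\&\le(\chi^2+o(1))\,\mathbb E[|\Delta^-|^2\psi(\Delta^-)]+N^{-c}\\&\le(\chi^2+o(1))\,\mathbb E[|\Delta|^2\psi(\Delta)]+N^{-c}\end{aligned}$$

The exceptional events are absorbed in $N^{-c}$, since all variables are polynomially bounded and $|\Delta|\le C$ w.o.p. Thus $\mathbb E[|\Delta|^2\psi(\Delta)]\le CN^{-c}$. As $\hat\alpha\ge1/\ln\ln N$, Markov's inequality concludes the proof. ∎

**Proof of Theorem 3(i).** Fix $i$, and let $F$ be the indicator of an event depending on finitely many other spins. Let $\nu$ be the Gibbs measure without $i$, and let $\nu'\propto(1+F)\nu$. Then

$$\frac{\mathrm{Cov}_{\mathcal G_N}(\sigma_i,F)}{\mathcal G_N(1+F)}=\tanh(\beta h+\Psi(\nu',J))-\tanh(\beta h+\Psi(\nu,J))$$

We have $\nu'\le2\nu$. By Lemma 2.1, Proposition 2.5 and (2.5), w.o.p. both measures are localized, with $r\le N^{-c}$ and $\|x(\nu)-x(\nu')\|^2\le N^{-c}$. Apply Lemma 2.2(b), and Lemma 2.3(b) with $N=N'$ and $L=\emptyset$. For each $\eta>0$, the displayed difference is then w.o.p. at most $\eta$ in absolute value.

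By the Borel–Cantelli lemma, these countably many covariances tend to zero almost surely. So in every limit point, each spin is independent of the others. ∎

**Proof of Theorem 3(ii).** Write $\Psi=\Psi(\mathcal G^-,J)$ and $B=B(x^-,J)$. By (2.15),

$$\Psi-\beta(a+g_i)=(\Psi-B)+O(|J|^2)+\beta\tilde J\cdot(x^--a\mathbf 1)+\beta(\xi_i,\Delta^-)$$

Since $1/\hat\alpha\le\ln\ln N$, events of probability $N^{-c}$ may be discarded. We may thus assume (2.4) and the conclusions of Lemmas 2.1, 2.2(b) and 2.6. In particular $|\Psi-B|\le\eta$.

By (2.2), $|J|^2>\eta$ has probability at most $(2e\alpha/\eta)^{\eta/\alpha^2}$.

Given the patterns and $x^-$, the sum $\tilde J\cdot(x^--a\mathbf 1)$ has independent terms bounded by $2\alpha$, and variance at most $2\alpha\|w\|\,\|x^--a\mathbf 1\|\le4\alpha\delta_N$. By (2.1), its absolute value exceeds $\eta$ with probability at most $2(2e\delta_N/\eta)^{\eta/2\alpha}$.

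Finally, $|\Delta^-|^2\le\eta'\hat\alpha$ with $\eta'$ as small as we wish. By Hoeffding's inequality, $|(\xi_i,\Delta^-)|>\eta$ has probability at most $2\exp(-\eta^2/8\eta'\hat\alpha)$.

For small $\eta'$, all three bounds are $o(e^{-K/\hat\alpha})$. ∎

**Proof of Theorem 3(iii).** Let $y(N)$ be the magnetization vector of the system without $i$, and put $B_N=B(y(N),J(N))$. By Lemma 2.2(b), $x_i(N)-\tanh(\beta h+B_N)\to0$ almost surely. So it suffices to show, for each $\eta>0$ and $n=2^\ell$, that

$$\mathbb P\Big(\max_{n\le N<2n}|B_N-B_{N^*}|>C_0\eta\Big)=O(\ell^{-2})\tag{2.18}$$

with $C_0$ independent of $\eta$.

Let $\rho_0$ be the largest power of 2 not exceeding $\ell^{-\gamma}$, and put $\rho_{s+1}=\rho_s^2$. Let $s_*$ be the first index with $\rho_{s_*}<1/n$. Then $s_*\le2\ln\ln n$. Divide the block into *cells* of level $s$ according to the integer part of

$$\rho_s^{-1}\big(N/n+m(N)/d(n)\big)$$

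These partitions are nested, there are at most $3/\rho_s$ cells of level $s$, and the cells of level $s_*$ are single points. Let $N_s$ be the largest point of the level-$s$ cell of $N$, and define $N^*=N_0$.

Call the pairs $(N_{s+1},N_s)$, $s<s_*$, the *steps* of level $s$. There are at most $3\rho_s^{-2}$ of them, and each has $\rho+1/n\le2\rho_s$. With $c$ from Proposition 2.5, fix an integer $K$ such that $cK/4\ge2+2/\gamma$. We may assume $c\le1$. Events of probability $O(\rho_s^{cK/4})$, one for each step, then have total probability $O(\ell^{-2})$. Note that any power of $\ln\ln n$ is negligible against any negative power of $\rho_s$.

*Case 1: $\lambda=0$ or $m_\infty=\infty$.* Put $t=\eta/\ln\ln n$ and

$$L=\Big\{j<2n,\ j\ne i:\ \max_{n\le N<2n}|S_{ij}(N)|>\frac{t\,d(n)}{4\beta K}\Big\}$$

$$B_N^L=\sum_{j\in L}\big[\varphi(y_j(N),J_j(N))-E_\varepsilon\varphi(y_j(N),J_j(N))\big]$$

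By Lemma 2.3(b) and Proposition 2.5, the increment of $B_N-B_N^L$ along a step exceeds $2t$ in absolute value with probability at most $Ct^{-2K}\rho_s^{cK}$. So, except with probability $O(\ell^{-2})$, its total change from any $N$ to $N^*$ is at most $2ts_*\le4\eta$.

If $\lambda=0$, then $L$ is empty for large $n$, because $m(2n)\le2\alpha(2n)d(n)$. Otherwise the threshold defining $L$ is at least a constant times $m(2n)$. Hoeffding's maximal inequality then gives $\mathbb P(j\in L\mid\xi_i)\le2e^{-c'm(2n)}$ for some $c'>0$. Moreover

$$\max_N|B_N^L|\le\frac{\beta m(2n)}{d(n)}\sum_{j\in L}\big(\bar\varepsilon_{ij}(n)+p(n)\big)$$

Given $\xi_i$, this is a sum of independent terms bounded by $4\beta\alpha(2n)$, with total mean at most $8\beta m(2n)e^{-c'm(2n)}=o(1)$. Since $1/\alpha(2n)$ is of order $\ln\ell$, (2.2) shows that it exceeds $\eta$ with probability $O(\ell^{-2})$. This proves (2.18).

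*Case 2: $\lambda>0$ and $m$ is eventually constant.* Now $d(n)$ and $1/\alpha(n)$ are of order $\ln\ln n$. For a step and $j\le N_{s+1}$, $j\ne i$, put $z_j=|y_j(N_{s+1})-y_j(N_s)|$. Apply Lemmas 2.2(b) and 2.3(b) to the site $j$, with $L=\emptyset$, together with Proposition 2.5. This gives $\mathbb P(z_j>\eta)\le C\rho_s^{cK}$, uniformly in $j$ by exchangeability.

The $z_j$ are independent of the links of $i$. So the probability that some $j$ has both $\bar\varepsilon_{ij}(n)>0$ and $z_j>\eta$ is at most $Cd(n)\rho_s^{cK}$. Also, by (2.2),

$$\mathbb P\Big(\sum_j\bar\varepsilon_{ij}(n)\min(z_j,\eta)\ge K\eta\Big)\le\mathbb E\big(Cd(n)\sqrt\theta\big)^K\le C\rho_s^{cK/4}$$

Except with probability $O(\ell^{-2})$, we therefore have $\sum_j\bar\varepsilon_{ij}(n)z_j\le K\eta$ for all steps. Since $|J_j(N)|\le\alpha(n)\bar\varepsilon_{ij}(n)$ and $N\le N_{s+1}$, (2.8) gives

$$|B_N-B(y(N^*),J(N))|\le C\alpha(n)s_*K\eta\le CK\eta$$

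with $C$ independent of $\eta$.

It remains to replace $J(N)$ by $J(N^*)$. On a level-0 cell $[N_-,N^*]$ we have $|J_j(N)-J_j(N^*)|\le\alpha(n)Z_j$, where

$$Z_j=\begin{cases}(1+\rho_0)\bar\varepsilon_{ij}(N_-)-\bar\varepsilon_{ij}(N^*),&j\le N_-\\ \bar\varepsilon_{ij}(N_-),&N_-<j\le N^*\end{cases}$$

The $Z_j$ are independent, lie in $[0,2]$, and have total mean at most $Cd(n)\rho_0$. By (2.2), their sum is at most $2K$ on every cell, except with probability $O(\ell^{-2})$. The replacement then costs at most $CK\alpha(n)=o(1)$. This proves (2.18), and with it Theorem 3. ∎

## 3. CONVERGENCE OF THE GIBBS MEASURES

We now study the sums (1.4). Given the pattern values at $i$, the $X_{ij}$ are independent and centered, with

$$|X_{ij}|\le C\alpha,\qquad\mathbb E[X_{ij}^2\mid\xi_i]\le C\alpha/N\tag{3.1}$$

Fix $k$, and let $\mathcal F_k$ be generated by all $\xi_i^\mu$ with $i\le k$. Write $g=(g_1,\dots,g_k)$ and $I_k(u)=\sum_{i\le k}I(u_i)$. Given integers $k\le\underline N=o(N)$, put

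$$g_i^\circ=\sum_{\underline N<j\le N}X_{ij}$$

**Lemma 3.1.** Suppose that $m_\infty=\infty$ or $p_\infty=0$. Almost surely, the laws of $g^\circ$ given $\mathcal F_k$ satisfy a large deviation principle with speed $1/\alpha$ and good rate function $I_k$. Moreover, for all $\eta,K>0$ and all $N$ beyond a deterministic value,

$$\mathbb P(|g-g^\circ|>\eta\mid\mathcal F_k)\le e^{-K/\alpha}\tag{3.2}$$

**Proof.** The terms with $j\le k$ contribute $O(\alpha)$. Those with $k<j\le\underline N$ have total variance $o(\alpha)$. So (3.2) follows from (2.1).

For $t\in\mathbb R^k$ and $j>k$, put

$$T=\frac1\alpha\sum_{i\le k}t_iX_{ij}=\frac am\sum_{i\le k}t_i\Big[(\bar\varepsilon_{ij}-p)S_{ij}+\frac p{1-\chi}(S_{ij}-1)\Big]$$

Given $\mathcal F_k$, these variables are i.i.d. in $j$, centered and bounded. Also $\alpha(N-\underline N)\sim m/p$. The function $\Lambda$ is finite and differentiable. By the Gärtner–Ellis theorem (ref. 9, Theorem 2.3.6), it is therefore enough to show that

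$$\frac mp\ln\mathbb E[e^T\mid\mathcal F_k]\to\sum_{i\le k}\Lambda(t_i)\tag{3.3}$$

Suppose that $m\to\infty$. Then $\mathbb E[|T|^3\mid\mathcal F_k]\le Cpm^{-3/2}$, and

$$\frac mp\mathbb E[T^2\mid\mathcal F_k]=a^2\Big(\frac{1-p}2|t|^2+\frac p{(1-\chi)^2}\sum_{i,l\le k}t_it_l\frac{(\xi_i,\xi_l)-1}m\Big)$$

By the strong law of large numbers, this tends to $\varsigma^2|t|^2$ for all $t$, almost surely. This gives (3.3).

Suppose instead that $m$ is constant and $p\to0$. If none of the $2k$ links between $j$ and $\{1,\dots,k\}$ is present, then $T=O(p)$. Each link is the only one present with probability $p+O(p^2)$, and then $T=t_iaS_{ij}/2m+O(p)$ for the corresponding $i$. Two or more are present with probability $O(p^2)$. Hence

$$\mathbb E[e^T-1-T\mid\mathcal F_k]=\frac pm\sum_{i\le k}\Lambda(t_i)+O(p^2)$$

and (3.3) follows again. ∎

**Proposition 3.2.** Let $u\in\mathbb R^k$ satisfy $I_k(u)<\liminf\alpha\ln\ln N$. Almost surely, $(\tanh\beta(a+h+u_i))_{i\le k}$ is a limit point of $(x_i(N))_{i\le k}$.

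**Proof.** If $m$ is bounded, the hypothesis forces $p\to0$. So Lemma 3.1 applies. Consider the sizes $N=\ell^\ell$, with $\underline N=(\ell-1)^{\ell-1}$ and $\ell$ large. Choose

$$I_k(u)<\lambda'<\liminf\alpha\ln\ln N$$

and put $q_\ell=\exp(-\lambda'/\alpha(\ell^\ell))$. As $\ln\ln\ell^\ell\sim\ln\ell$, eventually $q_\ell\ge1/\ell$. Hence $Q_n=\sum_{\ell\le n}q_\ell\to\infty$.

Fix $\eta>0$, and let $E_\ell=\{|g^\circ-u|<\eta\}$. These events involve disjoint ranges of $j$, so they are independent given $\mathcal F_k$. Almost surely, their conditional probabilities eventually exceed $q_\ell$. By Chebyshev's inequality, with probability tending to one, at least $Q_n/2$ of the $E_\ell$ with $\ell\le n$ occur.

Call $\ell$ bad if $|g-g^\circ|>\eta$, or if the event in Theorem 3(ii) occurs for some $i\le k$. Here $\hat\alpha\le C\alpha$, so $\ell$ is bad with probability $o(q_\ell)$. The expected number of bad $\ell\le n$ is thus $o(Q_n)$.

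It follows that, almost surely, $E_\ell$ occurs for infinitely many $\ell$ that are not bad. Let $\eta\downarrow0$ along a sequence. ∎

**Proof of Theorem 1.** By Theorem 3(i) and compactness, each finite marginal of $\mathcal G_N$ is almost surely asymptotic to the product of its one-site marginals. So we need only study the $x_i(N)$.

By (3.1), Bernstein's inequality and Theorem 3(ii), for each $\eta>0$ and large $N$,

$$\mathbb P(|x_i(N)-a|>\eta)\le2e^{-c/\alpha}+e^{-3/\hat\alpha}\tag{3.4}$$

This gives convergence in probability.

If $\alpha\ln\ln N\to0$, the right side of (3.4) is $O((\ln N)^{-3})$. This is summable over the range of the map $N\mapsto N^*$ with $\gamma=1/2$. Hence $x_i(N^*)\to a$ almost surely, and Theorem 3(iii) proves (i).

Finally, $\Lambda$ is smooth, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)>0$. So $I(u)\to I(0)=0$ as $u\to0$. Under the hypothesis of (ii), Proposition 3.2 gives $x_1(N)$ at least two distinct limit points. ∎

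## 4. LIMIT POINTS OF THE GIBBS MEASURES

**Proof of Theorem 2.** By Theorem 3(i), $\mathcal C$ is a compact set of product measures. It is therefore determined by the sets $\mathcal C_k$ of limit points of $(x_i(N))_{i\le k}$, $k\in\mathbb N$. Write $\Phi(u)=(\tanh\beta(a+h+u_i))_{i\le k}$.

Apply Proposition 3.2 to a countable dense subset of $\{I_k<\lambda\}$. Almost surely, for all $k$,

$$\mathcal C_k\supset\overline{\Phi(\{I_k<\lambda\})}\tag{4.1}$$

If $3\le m_\infty<\infty$, the variable $S$ in (1.3) takes both signs, so $I$ is finite on $\mathbb R$. The same is true if $m_\infty=\infty$. For $\lambda=\infty$, (4.1) then gives $\mathcal C_k=[-1,1]^k$. This proves (ii).

Now let $0<\lambda<\infty$. By convexity, $I_k(su)\le sI_k(u)$ for $0<s<1$. So (4.1) gives $\mathcal C_k\supset\Phi(\{I_k\le\lambda\})$.

For the converse, fix $\gamma\in(0,1)$ and $\eta>0$, and consider the compact set

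$$\mathcal K_\gamma=\{I_k\le\lambda(1+2\gamma)\}$$

Apply Lemma 3.1 with $\underline N=k$. Almost surely, for $2^\ell\le N<2^{\ell+1}$,

$$\mathbb P\big(\operatorname{dist}(g(N),\mathcal K_\gamma)\ge\eta\mid\mathcal F_k\big)\le\ell^{-1-2\gamma+o(1)}$$

This bound is summable over the range of the map $N\mapsto N^*$, which has $O(\ell^\gamma)$ points in block $\ell$. So is the bound of Theorem 3(ii) for large $K$.

By the Borel–Cantelli lemma, all limit points of $(x_i(N^*))_{i\le k}$ lie in $\Phi(\mathcal K_\gamma)$. By Theorem 3(iii), $\mathcal C_k\subset\Phi(\mathcal K_\gamma)$. Letting $\gamma\downarrow0$ along a sequence gives $\mathcal C_k=\Phi(\{I_k\le\lambda\})$ for all $k$, which is (i). ∎

## APPENDIX

We prove Lemma 2.2. Write $x=x(\nu)$, $r=r(\nu)$ and $\dot\sigma=\sigma-x$. For $y\in[-1,1]^V$, put

$$f(y)=\ln\nu(e^{\beta y\cdot\dot\sigma})-\sum_j\ln\nu(e^{\beta y_j\dot\sigma_j})$$

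Then $\Psi-B=\frac12(f(J)-f(-J))$. The absolute value of this quantity is even in $\xi_i$. We may therefore take $\xi_i$ uniform on all of $\{-1,1\}^m$, so that $J$ and $-J$ have the same law. It suffices to prove

$$E|f(J)-Ef(\bar J)|\le Cr^{1/4}\tag{A.1}$$

and, under the hypotheses of (b), that $|f(J)|\le\eta$ w.o.p. for each $\eta>0$.

Let $x^y$ be the mean of $\nu$ tilted by $e^{\beta y\cdot\sigma}$. Let $x_j+z_j(y)$ be the mean of $\sigma_j$ under the same tilt with $y_j$ set to zero. Then $z_j$ does not depend on $y_j$, and, as a function of $y_j$,

$$f(y)=\text{const}+\ln\frac{1+(x_j+z_j)\tanh\beta y_j}{1+x_j\tanh\beta y_j}$$

Consequently

$$|\partial_jf|+|\partial_j^2f|\le C|z_j|\tag{A.2}$$

Put $Q(y)=\nu(e^{2\beta y\cdot\dot\sigma})+|y|^2$. We have $\nu(e^{\beta y\cdot\dot\sigma})\ge1$ and $|z_j|\le|x_j^y-x_j|+\beta|y_j|$. With (2.5) and $r\ge1/N$, this gives

$$\|x^y-x\|^2+\|z(y)\|^2\le CrQ(y)\tag{A.3}$$

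By (2.7), $Q(J)$ has bounded moments of every order. Since $Q$ is convex and $\bar J=E_\varepsilon J$, the same holds for $Q(\bar J+s\tilde J)$, uniformly in $0\le s\le1$.

We split $f(J)$ into three parts.

*Fluctuations of the links.* Given $\xi_i$, reveal the pairs $(W_{ij},W_{ji})$ one at a time. Let $Z=f(J)-E_\varepsilon f(J)$ be the terminal value of the resulting martingale. By (A.2) and (2.3), its increments are bounded by $C\alpha$, and

$$\langle Z\rangle\le\frac{C\alpha}N\sum_jw_j\,E_\varepsilon[z_j(J)^2\mid\text{pairs before }j]$$

For nonnegative variables $U_j$, any filtration $(\mathcal A_j)$ and $q\ge1$, one has [7]

$$\Big\|\sum_jE[U_j\mid\mathcal A_j]\Big\|_q\le C_q\Big\|\sum_jU_j\Big\|_q$$

Since $N^{-1}\sum_jw_jz_j^2\le2\|w\|\,\|z\|$, (A.3) gives $\|\langle Z\rangle\|_q\le C\sqrt r$. In particular $E|Z|\le Cr^{1/4}$.

If $r\le N^{-c}$, then w.o.p. $\langle Z\rangle\le N^{-c/4}$. Apply (2.1) with $t=\eta$ and $b=\eta/K$, for arbitrary $K$. This shows that $|Z|\le\eta$ w.o.p.

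*The average over the links.* Along $y=\bar J+s\tilde J$,

$$\frac d{ds}E_\varepsilon f(y)=\sum_jE_\varepsilon[\tilde J_j\,\partial_jf(y)]$$

In the $j$th term we may subtract from $\partial_jf$ its value at $y_j=\bar J_j$, which is independent of the centered variable $\tilde J_j$. By (A.2), the derivative is then bounded in absolute value by

$$C\sum_jE_\varepsilon\tilde J_j^2\,E_\varepsilon|z_j(y)|\le C\alpha\|w\|\,E_\varepsilon\|z(y)\|$$

So (A.3) gives $\|E_\varepsilon f(J)-f(\bar J)\|_q\le C\sqrt r$ for every $q$. If $r\le N^{-c}$, this difference is w.o.p. at most $\eta$ in absolute value.

*Fluctuations of the patterns.* We have $f(\bar J)=F(\xi_i)-G(\xi_i)$, where

$$F(\xi)=\ln\nu\big(e^{\beta(\xi,M(\dot\sigma))}\big),\qquad G(\xi)=\sum_j\ln\nu\big(e^{\beta(\xi,\xi_j)\dot\sigma_j/N}\big)$$

Both functions are convex and nonnegative on $\mathbb R^m$. At $\xi_i$ we have $\nabla F=\beta M(x^{\bar J}-x)$, and $\nabla G=\beta M(y)$ for a vector with $|y_j|\le\beta|\bar J_j|$. By (A.3),

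$$|\nabla F|^2+|\nabla G|^2\le CrQ(\bar J)\tag{A.4}$$

For a convex function on the cube, the Efron–Stein inequality gives $\operatorname{Var}F\le2E|\nabla F|^2$. Hence $\operatorname{Var}f(\bar J)\le Cr$. Together with the first two parts, this proves (A.1), and thus (a).

Now assume the hypotheses of (b). Hoeffding's lemma gives

$$G(\xi_i)\le\tfrac12\beta^2|\bar J|^2\le\beta^2m/N=o(1)$$

Since $\nu$ is localized and $|M(\dot\sigma)|$ is bounded,

$$EF\le\ln\nu\big(e^{\beta^2|M(\dot\sigma)|^2/2}\big)\le C\delta_N$$

So the convex set $\mathcal K=\{F\le\eta\}$ has probability at least $1/2$. Talagrand's convex distance inequality (see ref. 2) states that

$$P(\xi_i\in\mathcal K)\,P(\operatorname{dist}(\xi_i,\mathcal K)>t)\le e^{-t^2/16}$$

Thus w.o.p. $\xi_i$ lies within distance $\ln N$ of $\mathcal K$. By convexity and (A.4), w.o.p.

$$F(\xi_i)\le\eta+|\nabla F(\xi_i)|\ln N\le2\eta$$

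The three parts together give $|f(J)|\le5\eta$ w.o.p. As $\eta$ is arbitrary, (b) follows. ∎
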